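# Optimal Failure Exponents in Multi-Environment MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-environment MDP (MEMDP) is a set of MDPs on the same finite states and actions, all to be controlled by one policy. We study how fast the worst-case probability of missing a target can decay with the number of steps. When the deadline is known, we prove that the optimal exponent exists in every MEMDP, with no assumption on the graph or on the set of environments. In particular, adaptive identification of an unknown MDP from one trajectory, with finitely many possible answers, always has a minimax error exponent. For finitely many explicitly given environments, approximating the exponent is PSPACE-complete with unary precision and EXPTIME-complete with binary precision, while exact comparison is undecidable. When the deadline is unknown and nonzero probabilities are bounded away from zero, we give an exact spectral formula for the optimal exponent and show that finite-state controllers approach it. For explicitly given environments, approximating this second exponent is PSPACE-complete even with binary precision.

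## 1 Introduction

A Markov decision process (MDP) describes a controller acting under known random dynamics. When only a set of candidate dynamics is known, we obtain a multi-environment MDP (MEMDP) [2]. Van der Vegt, Jansen and Junges [1] showed that it is PSPACE-complete to decide whether one policy reaches a target almost surely in all environments.

Such a guarantee does not say how long one must wait. A system that has to finish with probability $1-\varepsilon$ needs about $\ln(1/\varepsilon)/E$ steps, where $E$ is the exponent at which its failure probability decays. Two almost-surely winning policies can have very different exponents. This leads to the question:

> *How fast can one policy drive the failure probability to zero in all environments?*

The question has two versions. If the policy does not know the deadline, we obtain the *tail exponent*. If it does, we obtain the *deadline exponent*. In the second case, a policy may collect evidence and then take an irreversible risk. Policies for short deadlines therefore cannot be concatenated, and the usual subadditivity argument for the existence of an exponent fails. This case includes fixed-length adaptive hypothesis testing.

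*Our approach.* We replace the worst-case failure probability by a sum over paths, each weighted by its largest likelihood. This weight depends only on how often each transition occurs. We then compare the optimal sums for two different deadlines, at a point where their penalized difference is largest. Near that point, the many environments can be replaced by a single weight on each transition.

The error in this comparison depends on how many distinct pairs of a state and a belief support one path can visit. There may be exponentially many such pairs. However, supports only shrink, which is the observation behind the algorithm of [1], so one path visits only polynomially many. As a result, if nonzero probabilities are bounded below, a polynomial deadline already determines the exponent to any fixed precision.

**Related work.** Three lines of work are relevant.

*MEMDPs.* Almost-sure winning is PSPACE-complete for reachability [1] and Rabin objectives [3], as is limit-sure winning for parity objectives [4]. The unbounded-horizon value can be approximated additively [4, 5]. Brice et al. [6] study a given finite horizon, also under partial observation. These results do not determine the optimal rate of decay.

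*Hypothesis testing.* Chernoff [7] found the exponent for two distributions, and Hayashi [8] for two memoryless channels under adaptive control. For more hypotheses, Nitinawarat et al. [9] gave bounds and showed that adaptivity can help. The closest results are those of Komiyama et al. [10], who characterize minimax rates for best-arm identification, and Vijayan [11], who treats finitely many hypotheses through a differential game. In these models, every experiment is available at every step. In an MDP, an action can make other experiments unavailable forever. Duan et al. [12] study when MDPs can be distinguished with vanishing error. To our knowledge, neither the existence nor the computability of the optimal exponent was known for general MEMDPs.

*Methods.* Spectral formulas for one known model are classical in risk-sensitive control [13] and entropy games [14]. Summing maximal likelihoods is due to Shtarkov [15]. Our comparison adapts the doubling of variables used for Hamilton–Jacobi equations [16], and its cube-root rate parallels [17]. Our policy for the tail exponent follows Blackwell's approachability idea [18], as used for multidimensional mean-payoff games [19]. Simulating a counter machine with shrinking values is borrowed from weighted timed games [20].

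**Contributions.** Theorem 1 proves that the deadline exponent always exists. If nonzero probabilities are bounded below, it also gives a convergence rate that is independent of the number of environments. Under the same assumption, Theorem 2 gives a formula for the tail exponent. Theorem 3 settles the complexity of approximating both exponents. Its upper bounds cover explicit lists of environments, as well as parametric families with a given lower bound on nonzero probabilities. The proofs are in the appendix.

## 2 Problem Statement

For a vector $y$, we write $|y|$ for its $\ell_1$-norm and $\|y\|$ for its Euclidean norm. We set $\ln 0=-\infty$.

**Definition 1 (MEMDP).** A MEMDP is a tuple $\langle S,A,s_\iota,\{p_i\}_{i\in I}\rangle$ with finite sets $S$ of states and $A$ of actions, an initial state $s_\iota$, and transition functions $p_i\colon S\times A\to \mathit{Dist}(S)$. The set $I$ of *environments* is nonempty and may be infinite.

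We fix a nonempty target $T\subseteq S\setminus\{s_\iota\}$. Let $\Delta=S\times A\times S$ be the set of transitions, and write $p_i(t)$ for the probability of $t\in\Delta$. Throughout,
$$m=|\Delta|\qquad\text{and}\qquad D=|S|(m+1).$$
A MEMDP is *$W$-bounded* if $W\ge\max(1,\ln|S|)$ and every nonzero $p_i(t)$ is at least $e^{-W}$. It is *bounded* if this holds for some $W$. Every MEMDP with finite $I$ is bounded.

A *policy* $\sigma$ maps finite paths to distributions over actions. A *finite-state controller* is a deterministic policy implemented by a finite automaton that reads the path. We put
$$\mathrm{fail}_n(\sigma)=\sup_{i\in I}\ \Pr\nolimits_i^\sigma(T\text{ is not reached within }n\text{ steps}),\qquad \mathrm{fail}_n=\inf_\sigma \mathrm{fail}_n(\sigma).$$

**Definition 2 (Exponents).** The *deadline exponent*, whose existence we will prove, and the *tail exponent* are
$$E_{\rm dl}=\lim_{n\to\infty}-\frac{\ln \mathrm{fail}_n}{n},\qquad E_{\rm tail}=\sup_\sigma\ \liminf_{n\to\infty}-\frac{\ln \mathrm{fail}_n(\sigma)}{n}.$$

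Clearly $E_{\rm tail}\le E_{\rm dl}$. For finite $I$, we have $E_{\rm tail}>0$ exactly when an almost-surely winning policy exists. Indeed, finite memory suffices for winning [1], and almost surely finite hitting times in finite Markov chains have exponential tails.

*Example 1.* Consider two environments and two working states. Action $\mathit{try}_i$ reaches the target with probability $3/4$ in environment $i$, and never in the other. When it fails, the state is unchanged. Each environment alone has exponent $\ln4$. Together they have exponent $\ln 2$, attained by alternating the two actions.

Now add an action $\mathit{toss}$, which in environment $i$ leads to working state $i$ with probability $0.99$ and to the other one otherwise. Also add $\mathit{guess}_i$, which leads to the target in environment $i$ and to a sink in the other. A policy that ever guesses is not almost-surely winning, so $E_{\rm tail}\le\ln4$. With a known deadline, we can toss $n-1$ times and guess by majority. This fails with probability at most $(2\sqrt{0.0099})^{n-1}$, so $E_{\rm dl}>\ln5$. ■

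We consider two input formats. An *explicit* MEMDP lists finitely many environments with rational probabilities in binary. A *symbolic* MEMDP defines the set $\{p_i\}_{i\in I}\subseteq\mathbb R^\Delta$ by an existential formula over the reals, and comes with a positive rational lower bound on its nonzero probabilities.

> Given a MEMDP, a target, a rational $E_0$ and an integer $k\ge1$, the **Approximation Problem** for an exponent $E$ is to distinguish $E\le E_0$ from $E\ge E_0+1/k$. The precision is *unary* or *binary* according to the encoding of $k$.
>
> Given a MEMDP, a target and a rational $\theta$, the **Exact Problem** is to decide whether $e^{-E}\le\theta$.

## 3 A Reduction to Weighted Path Counting

This section expresses the failure probability, up to a polynomial factor, by a dynamic program on transition counts.

### 3.1 Maximal Likelihoods

For a path $\pi$, let $|\pi|$ be its length and let $\#\pi\in\mathbb N^\Delta$ count its transitions. Let $P_i(\pi)$ be the product of its transition probabilities in environment $i$, and put $\hat P(\pi)=\sup_iP_i(\pi)$. We write $\sigma[\pi]$ for the product of the probabilities that $\sigma$ gives to the actions along $\pi$.

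A path is *open* if it starts in $s_\iota$ and avoids $T$. Define
$$F_n(\sigma)=\sum_{\pi\text{ open},\ |\pi|=n}\sigma[\pi]\,\hat P(\pi),\qquad F_n=\inf_\sigma F_n(\sigma).$$

**Lemma 1.** *Every policy satisfies $\mathrm{fail}_n(\sigma)\le F_n(\sigma)\le(n+1)^m\,\mathrm{fail}_n(\sigma)$. A deterministic policy attains $F_n$.*

### 3.2 The Observation Graph

Following [1], we track the *belief support*, the set of environments consistent with the path so far.

**Definition 3 (Observation graph).** An *observation* is a pair $\langle s,J\rangle$ with $s\notin T$ and $\emptyset\ne J\subseteq I$. A transition $t=(s,a,s')$ gives an edge
$$\langle s,J\rangle\xrightarrow{t}\langle s',\{i\in J\mid p_i(t)>0\}\rangle$$
whenever the right-hand side is an observation. The graph consists of the set $Z$ of observations reachable from $o_\iota=\langle s_\iota,I\rangle$. We write $\mathrm{Out}(o,a)$ for the set of pairs $(t,o')$ such that $o\xrightarrow{t}o'$ and $t$ uses action $a$.

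The support depends only on which transitions have occurred, so $Z$ is finite. A transition can shrink the support only at its first occurrence. Hence *every path changes the support at most $m$ times and visits at most $D$ distinct observations*. It follows that a bound on cycles gives a bound on all paths.

**Lemma 2.** *Let $H$ be a subgraph of the observation graph with outdegree at most $|S|$. Give each path the weight $\exp\langle w,\#\pi\rangle$, where all entries of $w$ are at most $B\ge0$. Suppose that, for all $o$ and $j$, the $H$-paths of length $j$ from $o$ to $o$ have total weight at most $1$. Then the $H$-paths of length at most $L$ from any one observation have total weight at most $((L+1)|S|e^B)^D$.*

### 3.3 A Lipschitz Dynamic Program

Assume that the MEMDP is $W$-bounded. Let $\ell_i(t)=\ln p_i(t)$ if $p_i(t)>0$, and $\ell_i(t)=0$ otherwise. Put
$$g_J(y)=\sup_{i\in J}\langle\ell_i,y\rangle .$$
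An open path ending in support $J$ has $\ln\hat P(\pi)=g_J(\#\pi)$. Thus $\ln F_n$ can be computed by backward induction on observations and counts.

We slightly modify the last steps of this induction to make its values Lipschitz. Let $Y_n=\{y\in\mathbb N^\Delta\mid |y|\le n\}$, and let $\mathbf e_t$ be the unit vector of $t$.

**Lemma 3.** *In a $W$-bounded MEMDP, either $\mathrm{fail}_n=0$ for all $n\ge D$, or there are a set $Z'\subseteq Z$ containing $o_\iota$ and functions $Q\colon Z'\times\mathbb R^\Delta\to\mathbb R$ and $V_n\colon Z'\times Y_n\to\mathbb R$ with the following properties.*

1. *For $|y|<n$, counting only edges within $Z'$,*
$$\exp V_n(o,y)=\min_{a}\sum_{(t,o')\in\mathrm{Out}(o,a)}\exp V_n(o',y+\mathbf e_t).$$
2. *$Q(o,\cdot)$ is positively homogeneous and $W$-Lipschitz, and $V_n(o,\cdot)$ is $3W$-Lipschitz, both for the $\ell_1$-norm.*
3. *$|V_n(o,y)-Q(o,y)|\le2W(n-|y|)$.*
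4. *$|V_n(o_\iota,0)-\ln F_n|\le4WD$ for $n\ge D$.*

## 4 Existence of the Deadline Exponent

**Theorem 1.** *In every MEMDP, the deadline exponent exists in $[0,\infty]$. It is the infimum of the deadline exponents of the restrictions to finitely many environments. If the MEMDP is $W$-bounded, then either $\mathrm{fail}_n=0$ for all $n\ge D$, or*
$$\Bigl|-\frac{\ln\mathrm{fail}_n}{n}-E_{\rm dl}\Bigr|\le200\,W^2m^2\Bigl(\frac{\ln n}{n}\Bigr)^{1/3}\qquad\text{for all }n\ge D.$$

The theorem rests on Lemmas 4 and 5.

### 4.1 Comparing Two Deadlines

**Lemma 4.** *Let $V_n$ be as in Lemma 3. Let $n,n'\ge n_0\ge3$, and put $\kappa=(\ln n_0/n_0)^{1/3}$ and $B=7W\sqrt m$. Then*
$$\frac{V_{n'}(o_\iota,0)}{n'}\le\frac{V_n(o_\iota,0)}{n}+(B^2+10DB)\,\kappa .$$

The proof extracts from the solution for deadline $n$ a memoryless choice of actions whose cycles have small weight. Being memoryless, this choice can be used at the time scale of deadline $n'$, and Lemma 2 bounds the loss. Neither deadline is assumed to be the larger one. This symmetry gives a two-sided error bound, and hence an algorithm.

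### 4.2 Arbitrary Sets of Environments

On the exponential scale, finitely many environments account for all paths. This holds even without a lower bound on the probabilities.

**Lemma 5.** *For every MEMDP and $\delta>0$, there is a finite nonempty $I_0\subseteq I$ such that $\hat P(\pi)\le e^{\delta|\pi|}\max_{i\in I_0}P_i(\pi)$ for all paths $\pi$.*

### 4.3 Identifying an Unknown MDP

Take a set of MDPs with common finite states, actions and initial state. Take also a finite set of answers, and specify which answers are correct in each MDP. An answer might name a hypothesis or a near-optimal deterministic memoryless policy. A *test* controls one trajectory for $n$ steps and then answers. Let $\mathrm{err}_n$ be the infimum, over tests, of the worst-case probability of a wrong answer.

**Corollary 1.** *The limit of $-\frac1n\ln\mathrm{err}_n$ exists in $[0,\infty]$.*

To see this, add one action per answer. It leads to a new target where the answer is correct, and to a new sink elsewhere. An early answer can always be postponed, so $\mathrm{err}_n=\mathrm{fail}_{n+1}$. The algorithms of Section 6 apply whenever the resulting MEMDP is explicit or symbolic.

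## 5 Policies Without a Deadline

A policy that does not know the deadline must sustain its rate from every observation it can reach. This leads to a formula with one condition per support.

**Definition 4 (Region).** For $R\subseteq Z$, an action is *$R$-safe* at $o$ if all its edges from $o$ end in $R$. The set $R$ is a *region* if each $o\in R$ has an $R$-safe action. We write $R_J$ for the observations of $R$ with support $J$.

Let $\Lambda_J$ be the closed convex hull of $\{\ell_i\mid i\in J\}$. For $\ell\in\Lambda_J$ and a map $\alpha\colon R_J\to A$, define a matrix on $R_J$ by
$$M_{\alpha,\ell}(o,o')=\begin{cases}e^{\ell(t)}&\text{if }(t,o')\in\mathrm{Out}(o,\alpha(o)),\\0&\text{if there is no such }t.\end{cases}$$
For finite $J$, its nonzero entries are weighted geometric means of the transition probabilities of the environments. We write $\rho$ for the spectral radius.

**Theorem 2.** *In every bounded MEMDP,*
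$$e^{-E_{\rm tail}}=\min_{R}\ \max_{J:\,R_J\ne\emptyset}\ \max_{\ell\in\Lambda_J}\ \min_\alpha\ \rho(M_{\alpha,\ell}),$$
*where $R$ ranges over regions containing $o_\iota$ and $\alpha$ over choices of $R$-safe actions on $R_J$. The supremum defining $E_{\rm tail}$ is unchanged when restricted to finite-state controllers.*

In the first part of Example 1, the worst choice of $\ell$ weights both environments equally. Both actions then have weight $\sqrt{1\cdot1/4}=1/2$, which gives the exponent $\ln2$.

In general, the policy works in blocks. Before each block, it selects $\ell$ from the counts seen so far and plays the best $\alpha$ for that $\ell$.

## 6 Computational Complexity

**Theorem 3.** *The following hold for both explicit and symbolic MEMDPs.*

1. *Approximating $E_{\rm dl}$ is PSPACE-complete with unary precision and EXPTIME-complete with binary precision.*
2. *The exact problem for $E_{\rm dl}$ is undecidable.*
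3. *Approximating $E_{\rm tail}$ is PSPACE-complete with either precision.*

*All lower bounds hold for explicit MEMDPs in which every policy is almost-surely winning.*

The theorem combines Lemmas 6–8.

### 6.1 Approximating the Exponents

**Lemma 6.** *For explicit and symbolic MEMDPs, $E_{\rm dl}$ can be approximated in polynomial space with unary precision and in exponential time with binary precision. The exponent $E_{\rm tail}$ can be approximated in polynomial space with binary precision. For a fixed number of explicit environments and unary precision, $E_{\rm dl}$ can be approximated in polynomial time.*

For $E_{\rm dl}$, we evaluate $F_n$ at the deadline supplied by Theorem 1. For $E_{\rm tail}$, we evaluate the formula of Theorem 2 by recursion over supports, in the manner of [1].

### 6.2 Lower Bounds

The reduction of [1] extends directly to exponents.

**Lemma 7.** *It is PSPACE-hard to distinguish $E_{\rm dl}=E_{\rm tail}=\ln4$ from $E_{\rm dl}=E_{\rm tail}=\ln2$.*

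The stronger bounds use the deadline as a unit of measurement. The policy runs a program whose registers hold fractions of $n$, and each environment monitors one linear assertion. Violating an assertion by $\delta n$ multiplies the probability of a failing path by $2^{\delta n}$.

**Lemma 8.** *Approximating $E_{\rm dl}$ with binary precision is EXPTIME-hard. The exact problem for $E_{\rm dl}$ is undecidable, even for some fixed number of environments.*

## 7 Conclusion

Every MEMDP has an optimal failure exponent for known deadlines. For explicit models, approximating it with unary precision has the same complexity as deciding almost-sure reachability, although exact comparison is undecidable. For unknown deadlines and bounded models, the exponent is given by spectral radii of geometric means of the environments. We leave open whether the power $1/3$ in Theorem 1 can be improved and whether the exact problem for $E_{\rm tail}$ is decidable.

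## A Proofs for Section 3

### A.1 Proof of Lemma 1

The probability of $\pi$ in environment $i$ is $\sigma[\pi]P_i(\pi)$. This gives the first inequality.

Fix a count vector $y$. In each environment, all paths with $\#\pi=y$ have the same likelihood. Their contribution to $F_n(\sigma)$ is therefore
$$\sup_i\ \Pr\nolimits_i^\sigma(\text{the first $n$ steps form an open path with counts }y)\le\mathrm{fail}_n(\sigma).$$
There are at most $(n+1)^m$ count vectors, which gives the second inequality.

Finally, drawing the action for each history in advance expresses $F_n(\sigma)$ as an average over finitely many deterministic policies. ∎

### A.2 Proof of Lemma 2

Cut a path at the last visit to its first observation, remove the next edge, and repeat on the rest. This writes the path as $c_0t_1c_1\cdots t_kc_k$, where the $c_j$ are possibly empty closed paths based at distinct observations. In particular, $k<D$.

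As $|S|\ge2$, there are at most $\sum_{k<D}|S|^k\le|S|^D$ choices of $t_1,\dots,t_k$. Each has weight at most $e^{BD}$. There are at most $(L+1)^D$ choices for the lengths of the $c_j$. Once these choices are fixed, summing over each $c_j$ contributes a factor of at most $1$. ∎

### A.3 Proof of Lemma 3

For $f\colon Z\times\mathbb R^\Delta\to\mathbb R\cup\{-\infty\}$, define
$$\Psi f(o,y)=\min_a\ \ln\!\!\sum_{(t,o')\in\mathrm{Out}(o,a)}\!\!e^{f(o',y+\mathbf e_t)},\qquad \Psi_0f(o,y)=\min_a\max_{(t,o')\in\mathrm{Out}(o,a)}f(o',y),$$
where $\max\emptyset=-\infty$. Below, $|f-f'|\le c$ means $f\le f'+c$ and $f'\le f+c$.

Both operators are monotone and commute with adding constants, so they preserve such bounds. They also preserve the property that each $f(o,\cdot)$ is $W$-Lipschitz or identically $-\infty$. For $f$ with this property,
$$|\Psi f-\Psi_0f|\le W+\ln|S|\le2W.\tag{1}$$
Let $g(\langle s,J\rangle,y)=g_J(y)$ and $Q_j=\Psi_0^jg$. Backward induction gives $\ln F_n=\Psi^ng(o_\iota,0)$, and (1) gives
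$$|\Psi^jg-Q_j|\le2Wj.\tag{2}$$

We claim that $Q_{D+1}=Q_D$. Supports shrink along edges, so $Q_1\le Q_0$ and the sequence is nonincreasing. Fix $y$ and a real $c$, and let $X_j=\{o\mid Q_j(o,y)\le c\}$. These sets increase, and $o\in X_{j+1}$ exactly when some action at $o$ has all its successors in $X_j$. Hence, for $j\ge1$, every $o\in X_{j+1}\setminus X_j$ has a successor in $X_j\setminus X_{j-1}$. An element of $X_{D+1}\setminus X_D$ would therefore start a path through $D+1$ distinct observations. This is impossible, which proves the claim.

Put $Q=Q_D$, and let $Z'$ be the set of observations where $Q$ is finite. If $o_\iota\notin Z'$, then (2) gives $F_D=0$, so $\mathrm{fail}_n=0$ for $n\ge D$. Otherwise, define
$$V_n(o,y)=\Psi^{\,n-|y|}Q(o,y).$$
Since $\Psi_0Q=Q$, inequality (1) gives $|\Psi^{j+1}Q-\Psi^jQ|\le2W$ for all $j$. In particular, these functions are finite exactly on $Z'$. Properties 1–3 follow, with $Q$ inheriting homogeneity from $g$. Finally,
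$$|\Psi^nQ-\Psi^{n-D}Q|\le2WD\quad\text{and, by (2),}\quad|\Psi^{n-D}Q-\Psi^ng|\le2WD .$$
This proves property 4. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4

Put $\eta=5DB\kappa$. By Lemma 3, $|V_n(o_\iota,0)|\le2Wn$, so the claim is immediate if $\eta>B$. Assume $\eta\le B$. We will use that $\kappa<1$, that $\kappa^2n_0\ge1$, and that $1/N\le\ln N/N\le\kappa^3$ for all $N\ge n_0$.

On the finite set $Z'\times Y_{n'}\times Y_n$, consider
$$\Phi(o,y',y)=\frac{V_{n'}(o,y')}{n'}-\frac{V_n(o,y)}{n}-\frac1{2\kappa}\Bigl\|\frac{y'}{n'}-\frac yn\Bigr\|^2+2\eta\frac{|y'|}{n'} .$$
The difference to be bounded is $\Phi(o_\iota,0,0)$. It suffices to bound $\Phi$ at a maximizer $(o^*,y',y)$. Put
$$d=\frac{y'}{n'}-\frac yn,\qquad q=\frac d\kappa,\qquad L=\lceil\kappa^2n\rceil,\qquad L'=\lceil\kappa^2n'\rceil .$$

*Step 1: $\|q\|\le B$.* Replace $y$ by the componentwise floor of $ny'/n'$, which lies in $Y_n$. Maximality and the Lipschitz bound on $V_n$ give
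$$\frac{\|d\|^2}{2\kappa}\le3W\Bigl(\sqrt m\,\|d\|+\frac mn\Bigr)+\frac m{2\kappa n^2}.$$
Dividing by $\kappa$ and using $\kappa n\ge1$ yields $\frac12\|q\|^2\le3W\sqrt m\,\|q\|+\frac72W^2m$. Hence $\|q\|\le7W\sqrt m=B$.

*Step 2: maximizers near a deadline.* Suppose that $n-|y|<L$ or $n'-|y'|<L'$. Then one of the fractions $1-|y|/n$ and $1-|y'|/n'$ is below $\kappa^2$. They differ by at most $|d|$, and $|d|\le\sqrt mB\kappa$. Properties 2 and 3 of Lemma 3 give
$$\Phi(o^*,y',y)\le W|d|+2W(2\kappa^2+|d|)+2\eta\le(B^2+10DB)\kappa,$$
as required.

It remains to exclude the case $n-|y|\ge L$ and $n'-|y'|\ge L'$. In this case, we construct a point where $\Phi$ is larger.

*Step 3: a memoryless choice from deadline $n$.* For $o\in Z'$, define
$$\psi(o)=\min_{v\in Y_L}\Bigl(V_n(o,y+v)-V_n(o^*,y)-\langle q,v\rangle+\eta|v|\Bigr),\tag{3}$$
and fix a minimizer $v_o$. Taking $v=0$ shows $\psi(o^*)\le0$.

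Call $o$ a *frontier* if $|v_o|=L$. At every other $o$, let $\alpha(o)$ attain the minimum in property 1 for $V_n(o,y+v_o)$. Let $H$ consist of the edges within $Z'$ that these actions generate. Frontiers have no outgoing edges in $H$.

If $o$ is not a frontier and $o\xrightarrow{t}o'$ is in $H$, then $v_o+\mathbf e_t$ is a candidate in (3) for $o'$. Thus
$$\psi(o')+q_t-\eta-\psi(o)\le V_n(o',y+v_o+\mathbf e_t)-V_n(o,y+v_o).$$
Exponentiating and summing over the edges from $o$, property 1 gives
$$\sum_{o\xrightarrow{t}o'\text{ in }H}e^{q_t-\eta}\,e^{\psi(o')}\le e^{\psi(o)}.\tag{4}$$

This has two consequences. First, each edge of $H$ raises $\psi$ by at most $B+\eta\le2B$. Every observation $o$ reachable from $o^*$ in $H$ is reachable in fewer than $D$ steps, so
$$\psi(o)\le2DB.\tag{5}$$
Second, iterating (4) shows that the hypothesis of Lemma 2 holds for $w_t=q_t-\eta$, because $\psi$ cancels on closed paths. Summing over the $H$-paths from $o^*$ of length at most $L'$, we obtain
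$$\sum_\pi\exp\bigl(\langle q,\#\pi\rangle-\eta|\pi|\bigr)\le e^\Gamma,\qquad\Gamma=D\bigl(\ln(L'+1)+\ln|S|+B\bigr).\tag{6}$$

*Step 4: using this choice for deadline $n'$.* Follow $\alpha$ from $o^*$, and stop at the first frontier or after $L'$ steps. If $o^*$ is a frontier, stop immediately. Unfolding property 1 along these stopped paths gives
$$\exp V_{n'}(o^*,y')\le\sum_\pi\exp V_{n'}(\mathrm{last}(\pi),y'+\#\pi).$$
By comparison with (6), some stopped path, with last observation $o$ and counts $v'$, satisfies
$$V_{n'}(o,y'+v')-V_{n'}(o^*,y')\ge\langle q,v'\rangle-\eta|v'|-\Gamma.\tag{7}$$
For the same $o$ and $v=v_o$, (3) and (5) give
$$V_n(o,y+v)-V_n(o^*,y)\le\langle q,v\rangle-\eta|v|+2DB.\tag{8}$$

*Step 5: the contradiction.* The vectors $v'/n'$ and $v/n$ are nonnegative and have norm at most $2\kappa^2$. When we move to $(o,y'+v',y+v)$, the quadratic penalty in $\Phi$ therefore grows by at most
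$$\Bigl\langle q,\frac{v'}{n'}-\frac vn\Bigr\rangle+4\kappa^3 .$$
Its linear part cancels the terms involving $q$ in (7) and (8). Hence
$$\Phi(o,y'+v',y+v)-\Phi(o^*,y',y)\ge\eta\Bigl(\frac{|v'|}{n'}+\frac{|v|}n\Bigr)-\frac\Gamma{n'}-\frac{2DB}n-4\kappa^3 .$$
By the stopping rule, $|v'|=L'$ or $|v|=L$. The first term on the right is thus at least $\eta\kappa^2=5DB\kappa^3$. Moreover,
$$\frac\Gamma{n'}\le D(2+W+B)\kappa^3\le2DB\kappa^3\qquad\text{and}\qquad\frac{2DB}n\le2DB\kappa^3 .$$
So $\Phi$ increases by at least $(DB-4)\kappa^3>0$, contradicting maximality. ∎

### B.2 Proof of Lemma 5

For nonempty $X\subseteq\Delta$, let $J_X$ be the set of environments in which all transitions of $X$ have positive probability. Suppose $J_X\ne\emptyset$, and consider
$$h(y)=\sup_{i\in J_X}\sum_{t\in X}y_t\ln p_i(t)$$
on the simplex $\mathit{Dist}(X)$. This function is finite and convex. A finite convex function on a simplex is upper semicontinuous [24, Theorem 10.2]. The sets
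$$\Bigl\{y\ \Big|\ \sum_{t\in X}y_t\ln p_i(t)>h(y)-\delta\Bigr\},\qquad i\in J_X,$$
therefore form an open cover of the simplex. Choose a finite subcover, and let $I_0$ collect the chosen environments over all $X$.

For a nonempty path with $\hat P(\pi)>0$, take $X$ to be its set of transitions and $y=\#\pi/|\pi|$. Then $\ln\hat P(\pi)=|\pi|h(y)$, and the claim follows. For other paths it is trivial. ∎

### B.3 Proof of Theorem 1

Assume first that the MEMDP is $W$-bounded. In the first case of Lemma 3, we have $E_{\rm dl}=\infty$. In the second, apply Lemma 4 in both directions. The sequence $V_n(o_\iota,0)/n$ is Cauchy, and its $n$-th term is within $(B^2+10DB)\kappa$ of its limit, where $\kappa=(\ln n/n)^{1/3}$. For $n\ge D$, Lemmas 1 and 3 give
$$\frac{|V_n(o_\iota,0)-\ln\mathrm{fail}_n|}n\le\frac{4WD+m\ln(n+1)}n\le(4WD+2m)\kappa .$$
Since $D\le2m^{3/2}$, the total error is at most $(49+140+8+2)W^2m^2\kappa$.

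Now take an arbitrary MEMDP. Let $E^*$ be the infimum of the exponents of its finite restrictions. Removing environments cannot increase the failure probability, so the upper limit of $-\frac1n\ln\mathrm{fail}_n$ is at most $E^*$. For $I_0$ as in Lemma 5, the failure probability of every policy is at most $|I_0|e^{\delta n}$ times its failure probability in the restriction to $I_0$. So the lower limit is at least $E^*-\delta$, for every $\delta>0$. ∎

## C The Tail Exponent (Proof of Theorem 2)

Let $r(R)$ be the expression minimized over $R$ in the theorem. The row sums of $M_{\alpha,\ell}$ are convex in $\ell$ and at most $1$ at each $\ell_i$ with $i\in J$, so $r(R)\le1$. Call a path in the observation graph *local* if its support does not change.

*From a policy to a region.* Let $\theta>e^{-E_{\rm tail}}$, and choose $\sigma$ with $\mathrm{fail}_n(\sigma)=O(\theta^n)$. Let $R$ consist of the observations reached by open paths $\pi_0$ with $\sigma[\pi_0]\hat P(\pi_0)>0$. Every action that $\sigma$ may use after such a path is $R$-safe. So $R$ is a region containing $o_\iota$.

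Fix $J$ with $R_J\ne\emptyset$ and $\ell\in\Lambda_J$. On nonnegative vectors indexed by $R_J$, define
$$\mathcal Af(o)=\min_{a\ R\text{-safe}}\ \sum_{(t,o')\in\mathrm{Out}(o,a),\ o'\in R_J}e^{\ell(t)}f(o').$$
Let $o\in R_J$ be reached by $\pi_0$ as above. Every local continuation $\pi$ satisfies
$$e^{\langle\ell,\#\pi\rangle}\le e^{g_J(\#\pi)}\le e^{W|\pi_0|}\hat P(\pi_0\pi).$$
By backward induction, $\mathcal A^n\mathbf 1(o)$ is the least total weight of local continuations of length $n$ under any policy that uses safe actions. Therefore
$$\mathcal A^n\mathbf 1(o)\le\frac{e^{W|\pi_0|}}{\sigma[\pi_0]}\,F_{n+|\pi_0|}(\sigma)=O(n^m\theta^n),$$
by Lemma 1.

For $\theta'>\theta$, choose $N\ge1$ with $\mathcal A^N\mathbf 1<\theta'^N\mathbf 1$ in every coordinate. By continuity, this remains true for $\mathcal A_\delta f=\mathcal Af+\delta f$ with some $\delta>0$. The componentwise minimum
$$f=\min_{0\le j<N}\theta'^{-j}\mathcal A_\delta^j\mathbf 1$$
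is positive. Monotonicity and homogeneity give $\mathcal Af\le\mathcal A_\delta f\le\theta'f$. If $\alpha$ attains the minima in $\mathcal Af$, then $M_{\alpha,\ell}f\le\theta'f$, so $\rho(M_{\alpha,\ell})\le\theta'$. This proves $r(R)\le\theta$, and hence $\min_Rr(R)\le e^{-E_{\rm tail}}$.

*From a region to a policy.* Fix a region $R\ni o_\iota$, a number $\theta\in(0,1]$ with $\theta\ge r(R)$, and an integer $L\ge1$. For each $J$ and $\ell\in\Lambda_J$, choose safe actions $\alpha_{J,\ell}$ whose matrix has spectral radius at most $\theta$.

The diagonal entries of the $j$-th power of this nonnegative matrix are at most $\theta^j$. Apply Lemma 2 with $w_t=\ell(t)-\ln\theta$. For $j\le L$, the local paths of length $j$ that follow $\alpha_{J,\ell}$ from a given observation satisfy
$$\sum_\pi e^{\langle\ell,\#\pi\rangle}\le K\theta^j,\qquad K=\bigl((L+1)|S|/\theta\bigr)^D.\tag{9}$$

Smooth $g_J$ by setting
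$$G_J(y)=\max_{\ell\in\Lambda_J}\Bigl(\langle\ell,y\rangle-\tfrac12L^2\|\ell\|^2\Bigr),$$
and let $\ell^y$ be the maximizer. Then $G_J\le g_J\le G_J+L^2W^2m/2$. By strong concavity, the maximized expression at any $\ell\in\Lambda_J$ is at most $G_J(y)-\frac12L^2\|\ell-\ell^y\|^2$. Adding $\langle\ell,v\rangle$ and maximizing gives
$$G_J(y+v)\le G_J(y)+\langle\ell^y,v\rangle+\tfrac12\qquad\text{whenever }|v|\le L.\tag{10}$$

The policy plays in blocks, each ending after $L$ steps or at a change of support. At the start of a block, let $J$ be the support, and let $y$ count the transitions since the last change of support (or since the start). During the block, the policy follows $\alpha_{J,\ell^y}$.

Consider the local paths of length $j$ that this policy generates from an observation of $R_J$, starting with $y=0$. Induction over blocks, using (9), (10) and $G_J(0)\le0$, gives
$$\sum_\pi e^{G_J(\#\pi)}\le(eK)^{\lceil j/L\rceil}\theta^j.$$
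Hence, for a constant $C_L$,
$$\sum_\pi e^{g_J(\#\pi)}\le C_L\theta_L^{\,j},\qquad\theta_L=\theta(eK)^{1/L}.\tag{11}$$

A general path consists of at most $m+1$ local segments joined by single transitions. Its probability in any environment of its initial support is at most the product of the factors $e^{g_J(\#\pi)}$ of its segments. For paths of length $n$, there are polynomially many choices of segment lengths and joining transitions. By (11), from each $\langle s,J\rangle\in R$ and in each $i\in J$, the policy avoids $T$ for $n$ steps with probability at most $\mathrm{poly}(n)\,\theta_L^n$. The polynomial is independent of $i$.

*Finite memory.* For $\theta''>\theta_L$, choose $N$ such that this bound at $n=N$ is at most $\theta''^N$. Restart the policy every $N$ steps from the current observation, which lies in $R$. The resulting policy needs only that observation and the path since the last restart, so it is a finite-state controller. Its failure probability is at most $\theta''^{N\lfloor n/N\rfloor}$.

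As $L\to\infty$, we have $\theta_L\to\theta$. Finite-state controllers therefore achieve every exponent below $-\ln r(R)$. ∎

## D Proofs for Section 6

### D.1 Proof of Lemma 6

Let $\delta$ be a sufficiently small constant multiple of $1/k$, and let $p_{\min}$ be the lower bound on nonzero probabilities. Round every probability up to a multiple of $1/\lceil1/(\delta p_{\min})\rceil$. This preserves zeros and multiplies the other entries by at most $1+\delta$. We use the rounded vectors only as weights, so they need not sum to one.

The rounded vectors can be enumerated in space polynomial in the model size and $\log k$. For symbolic inputs, testing whether a grid vector occurs is an existential sentence over the reals, and such sentences are decidable in PSPACE [21].

*The deadline exponent.* By Theorem 1 and Lemma 1, there is an $n\ge D$, polynomial in the model size and $k$, such that $-\frac1n\ln F_n$ is within $\delta$ of $E_{\rm dl}$ or both are infinite. Rounding changes this quantity by at most $\delta$.

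With unary precision, evaluate the rounded $F_n$ depth-first on the tree of paths. Minimize over actions, sum over non-target successors, and maximize over rounded vectors at the leaves. The depth and the bit lengths are polynomial.

With binary precision, merge paths with the same last state and count vector. There are at most $|S|(n+1)^m$ such pairs, and the numbers have exponentially many bits. The computation takes exponential time.

For a fixed number of explicit environments and unary precision, round nonzero probabilities to powers of $1+\delta$ instead. Each rounded path likelihood then takes polynomially many values. Merging paths with the same length, last state and vector of likelihoods gives polynomial time.

*The tail exponent.* Represent a support $J$ by the set of transitions that are possible in all its environments. This representation can be updated by enumerating the rounded vectors.

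By Carathéodory's theorem, we can enumerate in polynomial space a finite set $\Lambda'_J$ within Hausdorff distance $O(\delta)$ of $\Lambda_J$ in the maximum norm. To do so, take convex combinations of the logarithms of $m+1$ rounded vectors from $J$, with coefficients on a sufficiently fine grid and with the convention of Section 3.3 for zeros. Round once more so that all $e^{\ell(t)}$ are rational.

Replacing $\Lambda_J$ by $\Lambda'_J$ changes the formula of Theorem 2 by a factor $e^{\pm O(\delta)}$. The original value is $0$ or lies in $[e^{-W},1]$, since a matrix with a cycle has spectral radius at least $e^{-W}$. By binary search, it suffices to compare the modified value with a rational $\theta$.

Call a region *good* if, for all its supports $J$ and all $\ell\in\Lambda'_J$, some safe choice $\alpha$ has $\rho(M_{\alpha,\ell})\le\theta$. The union of two good regions is good. Indeed, use the actions of the first region on that region and those of the second elsewhere. The resulting matrix is block triangular. One diagonal block is the first matrix, and the other is a principal submatrix of the second.

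So there is a greatest good region $R^*$, and we must decide whether $o_\iota\in R^*$. Its slice $R^*_J$ is the greatest set $X$ of observations with support $J$ that has the following property. For each $\ell\in\Lambda'_J$, some choice of actions on $X$ has spectral radius at most $\theta$, and all its edges end in $X$ or in slices $R^*_{J'}$ with $J'\subsetneq J$. We may let $X$ include unreachable observations, as this does not affect the reachable ones.

Given the slices for the at most $m$ successor supports, we find $R^*_J$ in polynomial space by enumerating $X$, $\ell$ and $\alpha$. We compute the successor slices recursively. The recursion has depth at most $m+1$. ∎

### D.2 Proof of Lemma 7

From a quantified Boolean formula, the reduction in [1] builds in polynomial time an explicit MEMDP with an absorbing target and an absorbing sink. Every run reaches one of the two within $|S|$ steps. Some policy avoids the sink in all environments exactly when the formula is true.

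Introduce a new target. In each step, the old target moves to it with probability $3/4$, and the sink does so with probability $1/2$. Otherwise they stay where they are. Every policy now has $4^{-n}\le\mathrm{fail}_n(\sigma)\le2^{|S|-n}$.

If the formula is true, a policy that avoids the sink has $\mathrm{fail}_n(\sigma)\le4^{|S|-n}$ for all $n$. Both exponents are then $\ln4$. If it is false, every deterministic policy has a path to the sink in some environment. Hence $F_n\ge e^{-W|S|}2^{-n}$ for $n\ge|S|$, and both exponents are $\ln2$. ∎

### D.3 Proof of Lemma 8

*Programs.* A program has a finite control graph and a vector $x$ of integer registers, initially zero. Its instructions are:

- **set** $x_j$: the policy changes $x_j$ by $\pm1$ per step for as long as it wishes, and spends one step to continue;
- **assert** $\varphi\ge0$, where $\varphi(x,n)=\langle\lambda,x\rangle+\beta n$ has integer coefficients and $n$ is the deadline;
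- **choose**: the policy selects one of two successors;
- **branch**: both of two successors are possible;
- **stop**.

Assertions, choices and branches take one step. Execution continues after an assertion whether or not it holds, and its *violation* is $-\varphi(x,n)$. A deterministic policy generates a tree of executions. It is *on time* if all of them stop within $n$ steps.

*Construction.* The states of the MEMDP are the control points and one extra state $z$. The **stop** instruction is the target. There is one environment for each form $\varphi$ in the program, and one for the form $-n$. Choose an integer $c\ge2+|\beta|+\max_j|\lambda_j|$ for all these forms. In the environment $\varphi=\langle\lambda,x\rangle+\beta n$, the transitions are as follows.

- A program step that changes the registers by $v$ has probability $2^{-c-\beta-\langle\lambda,v\rangle}$. A **branch** has two such steps.
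- An assertion of this particular form $\varphi$ also moves to $z$ with probability $2^{-c-\beta}$. Other assertions do not move to $z$.
- The state $z$ has a self-loop with probability $2^{-c-\beta}$.
- All remaining probability goes to the target.

Each step reaches the target with probability at least $1/2$, so every policy is almost-surely winning. An open path of length $n$ with final registers $x$, if possible in environment $\varphi$, has likelihood exactly
$$2^{-cn-\varphi(x,n)}.$$
We obtain two facts.

**(a)** Suppose that for every $\delta>0$ there is a $K$ such that, for all large $n$, some on-time policy has at most $K$ assertions in its execution tree, each with violation at most $\delta n$. Then $E_{\rm dl}\ge c\ln2$. Indeed, its only failing paths enter $z$ at these assertions, so it fails with probability at most $K2^{-cn+\delta n}$.

**(b)** Suppose that for some $\delta\in(0,1]$ and every $n$, each on-time policy has a violation of at least $\delta n$. Then $E_{\rm dl}\le(c-\delta)\ln2$. Indeed, an on-time policy has a failing path of likelihood at least $2^{-cn+\delta n}$. Any other deterministic policy has one of likelihood $2^{-cn+n}$ in the environment $-n$. Lemma 1 gives the claim.

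*Assignments.* For a rational linear form $f$ in the registers and $n$, we implement $x_j:=f$ with a separate auxiliary register $x_j'$:
$$\textbf{set }x_j';\quad\textbf{assert }x_j'=f;\quad\textbf{set }x_j;\quad\textbf{assert }x_j=x_j'.$$
Each equality stands for two inequalities with denominators cleared. An *honest* policy rounds $f$ to an integer. Its violations are $O(1)$, and the number of steps it uses is twice the change of $x_j$, plus $O(1)$. Conversely, if all violations are at most $\delta n$, then the new value of $x_j$ is within $2\delta n$ of $f$. Here and below, constants in $O(1)$ are independent of $n$.

*EXPTIME-hardness.* A countdown game has a finite graph with positive integer durations on its edges and an initial counter $N\ge1$, all in binary. In each round, Player 1 selects an available duration that does not exceed the counter. The duration is subtracted, and Player 2 selects an outgoing edge with that duration. Player 1 wins exactly when the counter reaches zero. Deciding the winner is EXPTIME-complete [22].

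Let $N$ and all durations be below $2^b$. For $h<2^b$, write $u[h]$ for the sum of the registers $u_j$ over the positions $j$ of the ones in the binary expansion of $h$. The program starts with
$$u_b:=n/10;\qquad u_j:=u_{j+1}/2\quad(j=b-1,\dots,0);\qquad x:=u[N].$$
The current vertex is kept in the control graph. In each round, the policy may assert $x\le0$ and stop. Alternatively, it chooses the duration $h$ of an outgoing edge, executes $x:=x-u[h]$, asserts $x\ge0$, and branches over the edges with that duration.

If Player 1 wins, the policy follows a winning strategy honestly and stops when the counter is zero. This takes at most $N$ rounds and $0.8n+O(1)$ steps, with violations $O(1)$. By (a), $E_{\rm dl}\ge c\ln2$.

If Player 2 wins, let $\delta=2^{-3b}/100$. Suppose that an on-time policy has all violations below $\delta n$. Resolve the branches by Player 2's winning strategy, applied to the true counter. After at most $N$ subtractions, the policy either stops with a positive true counter or makes the counter negative. With exact register values, the corresponding assertion would have violation at least $2^{-b}n/10$.

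Each $u_j$ is within $4\delta n$ of its exact value $2^{j-b}n/10$. So $x$ is within $(N+1)(4b+2)\delta n$ of its exact value. This forces
$$2^{-b}/10\le\bigl((N+1)(4b+2)+1\bigr)\delta\le4\cdot2^{2b}\delta=2^{-b}/25,$$
a contradiction. By (b), $E_{\rm dl}\le(c-\delta)\ln2$. Rational thresholds with polynomially many bits separate the two cases.

*Undecidability.* Halting of a deterministic two-counter machine from zero counters is undecidable [23]. We simulate such a machine with registers $u,x_1,x_2$, where $x_j/u$ represents counter $j$. The program starts with $u:=n/100$ and proceeds as follows.

- Before each machine instruction, the policy may assert $u\le0$ and stop.
- An increment executes $x_j:=x_j+u$.
- At a conditional decrement, the policy chooses the outcome. For the zero outcome, it asserts $x_j\le0$. For the other, it asserts $x_j\ge u$ and executes $x_j:=x_j-u$.
- After each increment or conditional decrement, all three registers are halved.
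- The halting instruction asserts $-n\ge0$ and stops.

All forms come from a fixed finite list. The number of environments and the constant $c$ can therefore be chosen independently of the machine.

Suppose that the machine does not halt. For any fixed $h$, simulate $h$ instructions honestly and stop. Counting from zero, instruction $j$ takes at most $(4+j)2^{-j}n/100+O(1)$ steps. With the initialization, the total is at most $0.12n+O(1)$. Every violation is at most $2^{-h}n/100+O(1)$. Since $h$ is arbitrary, (a) gives $E_{\rm dl}\ge c\ln2$.

Suppose that the machine halts after $h$ instructions, and consider an on-time policy with all violations below $\delta n$. As long as it follows the true computation, its registers are within $C_h\delta n$ of their exact values, for a constant $C_h$. Stopping early or choosing a wrong outcome would cause a violation of at least $2^{-h}n/100-2C_h\delta n$. For sufficiently small $\delta\in(0,1)$, this exceeds $\delta n$. The policy must therefore execute the halting instruction, whose violation is $n$, a contradiction. By (b), $E_{\rm dl}<c\ln2$.

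Thus $e^{-E_{\rm dl}}\le2^{-c}$ holds exactly when the machine does not halt. ∎
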